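\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title[Moderate deviation principle. A short proof]
{Moderate deviation principle for a contracting Markov chain with
Lipschitz summands. A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $\frac12<\alpha<1$, we give a short proof of the moderate
deviation principle of Delyon, Juditsky and Liptser for
$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}),\qquad
X_n=f(X_{n-1},\xi_n).
$$
Here the $\xi_n$ are i.i.d., $f$ is a uniform contraction in its
first argument, $f(0,\xi_1)$ has an exponential moment, and $H$ is a
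centered vector-valued Lipschitz function. One induction shows that
the ratio of two consecutive Laplace transforms of the unnormalized
sums stays close to $1$ in a fixed complex disc. Cauchy's inequality
and the G\"artner--Ellis theorem finish the proof, whether or not the
limit covariance is singular.
\end{abstract}
\maketitle

\section{Introduction and discussion}

Let a Markov chain $(X_n)_{n\ge0}$ in $\mathbb R^d$ have $n$-step
transition kernel $P^{(n)}_x$ and a unique invariant probability
$\mu$. Take a function $H:\mathbb R^d\to\mathbb R^p$ with
\begin{equation}\label{center}
\int H\,d\mu=0,
\end{equation}
fix $\alpha\in(\frac12,1)$, and put
$$
S^\alpha_n=\frac1{n^\alpha}\sum_{i=1}^nH(X_{i-1}).
$$
The moderate deviation principle (MDP) with rate of speed
$n^{-(2\alpha-1)}$ and rate function $I$ asserts that, for closed
$\Gamma\subset\mathbb R^p$ and open $G\subset\mathbb R^p$,
\begin{equation}\label{mdp}
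\begin{aligned}
\varlimsup_{n\to\infty}n^{-(2\alpha-1)}\log P(S^\alpha_n\in\Gamma)
&\le-\inf_\Gamma I,\\
\varliminf_{n\to\infty}n^{-(2\alpha-1)}\log P(S^\alpha_n\in G)
&\ge-\inf_GI.
\end{aligned}
\end{equation}
The central limit theorem suggests the rate function
\begin{equation}\label{rate}
I(y)=\begin{cases}
\frac12\langle y,B^\oplus y\rangle,& B^\oplus By=y,\\
\infty,&\text{otherwise},
\end{cases}
\end{equation}
in which $B^\oplus$ is the Moore--Penrose inverse of
\begin{multline}\label{B}
B=\int H(x)H^*(x)\,\mu(dx)\\
+\sum_{n\ge1}\int\Big[H(x)(P^{(n)}_xH)^*+(P^{(n)}_xH)H^*(x)\Big]\mu(dx)
\end{multline}
and $^*$ denotes transposition.

Delyon, Juditsky and Liptser \cite{DJL} proved this MDP for Lipschitz
$H$ and contracting recursions $X_n=f(X_{n-1},\xi_n)$ driven by
exponentially integrable noise. Such a chain need not be irreducible,
and $H$ need not be bounded. Their proof passes to a martingale by a
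Poisson equation and controls its conditional variances by a second
Poisson equation and an exponential martingale inequality. It then
shows that both correctors are negligible and applies Puhalskii's
theorem on stochastic exponentials \cite{Pu}. A singular $B$ requires
a further Gaussian regularization.

For related MDPs see Worms \cite{Wo} (unbounded functionals of stable
autoregressive models) and Dedecker, Merlev\`ede, Peligrad and Utev
\cite{DMPU} (bounded stationary sequences, including contracting
chains). Recently Jirak \cite{Ji} obtained much finer, Cram\'er-type
expansions for real stationary sequences with positive limit
variance. They reach every scale $n^\alpha$, $\alpha<1$, when the
coupling coefficients decay geometrically in the exponential Orlicz
norm. That proof uses successive $m$-dependent approximations and a
Berry--Esseen bound under a tilted measure.

The purpose of this note is to prove the theorem of \cite{DJL} by a
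direct estimate of the Laplace transform. For a real Lipschitz $h$
and $T_n=\sum_{i=1}^nh(X_{i-1})$, we show that $\log Ee^{zT_n}$ is
analytic and $O(n)$ in a complex disc that does not depend on $n$.
Its Taylor remainder after the quadratic term is then $O(n|z|^3)$,
which is negligible in the MDP scale.

The passage from such analyticity to limit theorems is classical (see
Saulis and Statulevi\v cius \cite{SS}, Bryc \cite{Br} and, for the
MDP, Wu \cite{Wu}). The difficulty is to obtain the disc. For Markov
chains this is usually done by perturbing an operator with a spectral
gap, as in \cite{Wu}; see Hennion and Herv\'e \cite{HH} for the
spectral method on weighted Lipschitz spaces. Closest to our argument
is the method of invariant complex cones due to Rugh \cite{Ru},
applied to limit theorems by Dubois \cite{Du} and Hafouta \cite{Ha}.
From it we take the idea of a class of complex functions preserved by
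the perturbed transition operator. The idea of writing a Laplace
transform as a product of ratios close to $1$ is also known; see
Heinrich \cite{He} for $m$-dependent sums.

Our contribution is the class \eqref{class}, which accommodates
unbounded $h$ and whose invariance follows from the product rule for
Lipschitz constants (Lemma \ref{key}). Invariance alone is enough, so
no eigenvalue, perturbation theorem or projective metric enters. Nor
do martingales or Poisson equations. The only large deviation result
we use is the G\"artner--Ellis theorem.

\section{Formulation of main result}

Let $(\xi_n)_{n\ge1}$ be i.i.d. random vectors, let $f$ be a
measurable function with values in $\mathbb R^d$, and let
\begin{equation}\label{rec}
X_n=f(X_{n-1},\xi_n),\qquad X_0=x\in\mathbb R^d.
\end{equation}

\begin{assumption}\label{contr}
There are a norm $|\cdot|$ on $\mathbb R^d$ and $\varrho\in(0,1)$
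such that
$$
|f(x,v)-f(y,v)|\le\varrho|x-y|\quad\text{for all }x,y,v.
$$
\end{assumption}

\begin{assumption}\label{cramer}
$Ee^{\delta|f(0,\xi_1)|}<\infty$ for some $\delta>0$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{contr} and \ref{cramer} hold. Then the chain
\eqref{rec} has a unique invariant probability $\mu$, this measure
has a finite second moment, and $P^{(n)}_x\to\mu$ weakly for every
$x$. If $H:\mathbb R^d\to\mathbb R^p$ is Lipschitz and satisfies
\eqref{center}, then the series \eqref{B} converges absolutely, and
the MDP \eqref{mdp} holds with the rate function \eqref{rate} for
every starting point $x$ and every $\alpha\in(\frac12,1)$.
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \cite{DJL}. The hypotheses there include
Assumption \ref{contr} for the $\ell^1$ norm and
$Ee^{\delta|\xi_1|}<\infty$. In addition, $f$ is Lipschitz in $v$
with some constant $\ell$. This last condition is missing from the
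display in \cite[Assumption 2.1]{DJL}, but it is used throughout
\cite[Section 4]{DJL}, and a Lipschitz condition in $v$ is displayed
in the earlier version \cite{DJL0}. It gives
$|f(0,v)|\le|f(0,0)|+\ell|v|$, and hence Assumption \ref{cramer}.
Some restriction on the dependence on $v$ is necessary: if
$f(x,v)=e^{v^2}$ and $\xi_1$ is standard Gaussian, then $\mu$ has no
first moment.
\end{remark}

The linear case, Theorem 2.2 of \cite{DJL}, is a consequence. We
state explicitly the Cram\'er condition, which is a standing
assumption there.

\begin{theorem}\label{linear}
Let $X_n=AX_{n-1}+\xi_n$, where the $d\times d$ matrix $A$ has
spectral radius less than $1$ and $Ee^{\delta|\xi_1|}<\infty$ for
some $\delta>0$. Then all conclusions of Theorem \ref{main} hold.
\end{theorem}

\section{Preliminaries}

\subsection{The G\"artner--Ellis theorem}
We use the following case of \cite[Theorem 2.3.6]{DZ}, written for a
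general speed.

\medskip\noindent
{\bf G\"artner--Ellis Theorem.} {\it Let $Z_n$ be random vectors in
$\mathbb R^p$ and let $s_n\to\infty$. Suppose that
$$
\Lambda(\lambda)=\lim_{n\to\infty}\frac1{s_n}
\log Ee^{s_n\langle\lambda,Z_n\rangle}
$$
exists and is finite for every $\lambda\in\mathbb R^p$, and that
$\Lambda$ is differentiable. Then $(Z_n)$ satisfies the large
deviation principle with rate of speed $1/s_n$ and good rate function
$\Lambda^\star(y)=\sup_\lambda\{\langle\lambda,y\rangle-\Lambda(\lambda)\}$.}

\subsection{Scenario of the proof}\label{scenario}
Write $X^x_n$ for the chain started at $x$. For
$\lambda\in\mathbb R^p$ set
$$
h=\langle\lambda,H\rangle,\qquad T^x_n=\sum_{i=1}^nh(X^x_{i-1}).
$$
We shall verify two properties for each fixed $x$ and $\lambda$.

\medskip\noindent
{\bf (1)} $\sup_n|ET^x_n|<\infty$ and
$n^{-1}\Var T^x_n\to\langle\lambda,B\lambda\rangle$.

\medskip\noindent
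{\bf (2)} There are $t_0>0$ and $C<\infty$ such that, for all
$n\ge1$ and $t\in[-t_0,t_0]$,
$$
\Big|\log Ee^{tT^x_n}-tET^x_n-\frac{t^2}2\Var T^x_n\Big|\le Cn|t|^3.
$$

These properties imply the MDP. Indeed, put $t_n=n^{\alpha-1}\to0$
and $s_n=nt_n^2=n^{2\alpha-1}$. Then
$s_n\langle\lambda,S^\alpha_n\rangle=t_nT^x_n$, so
$$
\frac1{s_n}\log Ee^{s_n\langle\lambda,S^\alpha_n\rangle}
=\frac{ET^x_n}{nt_n}+\frac{\Var T^x_n}{2n}+O(t_n)
\longrightarrow\Lambda(\lambda)=\frac12\langle\lambda,B\lambda\rangle,
$$
and the G\"artner--Ellis theorem applies.

To identify the rate function, note that $B$ is symmetric, and
nonnegative definite by {\bf (1)}. The condition $B^\oplus By=y$
means that $y=Bw$ for some $w$. In that case the supremum defining
$\Lambda^\star(y)$ is attained at $\lambda=w$ and equals
$\frac12\langle w,Bw\rangle=\frac12\langle y,B^\oplus y\rangle$.
Otherwise $\langle\lambda,y\rangle>0$ for some $\lambda\in\ker B$,
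and the supremum is infinite. Thus $\Lambda^\star=I$.

\section{The proof of Theorem \ref{main}}

Put $F_n=f(\cdot,\xi_n)$ and $W_n=|F_n(0)|$. By Assumption
\ref{contr},
\begin{equation}\label{growth}
|F_n(x)|\le\varrho|x|+W_n.
\end{equation}
Sections \ref{erg} and \ref{ver1} are standard. The main step is in
Section \ref{ver2}.

\subsection{Ergodic property}\label{erg}
We use backward iteration (see Diaconis and Freedman \cite{DF}). The
vectors $Y_n=F_1\circ\dots\circ F_n(0)$ satisfy
$|Y_{n+1}-Y_n|\le\varrho^nW_{n+1}$, so they converge a.s. and in
$L^2$ to some $Y$. Moreover $Y=F_1(Y')$, where $Y'$ is built in the
same way from $F_2,F_3,\dots$. Hence the law $\mu$ of $Y$ is
invariant and has a finite second moment.

Let $\nu$ be any invariant probability. Let $X^\nu_n$ be the chain
driven by the same noise from an independent initial value with law
$\nu$. Then
\begin{equation}\label{couple}
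|X^x_n-X^\nu_n|\le\varrho^n|x-X^\nu_0|\to0.
\end{equation}
Therefore $P^{(n)}_x\to\nu$ weakly for every $x$, which also shows
that $\nu=\mu$.

\subsection{The verification of (1)}\label{ver1}
Let $K>0$ be a Lipschitz constant for $h$. By \eqref{center} and
\eqref{couple},
$$
|P^{(k)}_xh|=\big|E[h(X^x_k)-h(X^\mu_k)]\big|
\le K\varrho^k\big(|x|+E|Y|\big).
$$
So $ET^x_n$ is bounded in $n$. Since $\mu$ has a second moment, the
same bound for the coordinates of $H$ shows that \eqref{B} converges
absolutely. With $c_k=\int h(y)P^{(k)}_yh\,\mu(dy)$, stationarity
gives
$$
\frac1n\Var T^\mu_n=c_0+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)c_k
\longrightarrow c_0+2\sum_{k\ge1}c_k=\langle\lambda,B\lambda\rangle,
$$
where $T^\mu_n=\sum_{i=1}^nh(X^\mu_{i-1})$. Finally,
$|T^x_n-T^\mu_n|\le K|x-X^\mu_0|/(1-\varrho)$ by \eqref{couple}. The
standard deviations of $T^x_n$ and $T^\mu_n$ thus differ by $O(1)$,
and {\bf (1)} follows.

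\subsection{The verification of (2)}\label{ver2}
We prove {\bf (2)} for every real Lipschitz $h$, centered or not.
Moving the origin to the starting point preserves both assumptions,
by \eqref{growth}. Adding a constant to $h$ does not change the left
side of {\bf (2)}, and dividing $h$ by $K$ only changes $t_0$ and
$C$. It is therefore enough to prove {\bf (2)} for $T^0_n$ when
$$
h(0)=0,\qquad|h(x)-h(y)|\le|x-y|.
$$

Since $Ee^{aW_1}\to1$ as $a\downarrow0$, we can fix $a>0$ such that
$M=Ee^{aW_1}$ satisfies $\varrho M<2-M$. In particular $1\le M<2$.
Define $r>0$ by
\begin{equation}\label{r}
(r+a\varrho)M=a(2-M),\qquad\text{so that}\quad r+a\varrho\le a.
\end{equation}

Let $\mathscr K$ be the class of functions
$\varphi:\mathbb R^d\to\mathbb C$ such that $\varphi(0)=1$ and, for
every $R\ge0$,
\begin{equation}\label{class}
|\varphi(x)-\varphi(y)|\le ae^{aR}|x-y|
\quad\text{whenever }|x|,|y|\le R.
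\end{equation}
Summing \eqref{class} over finer and finer partitions of the segment
$[0,x]$, we get
\begin{equation}\label{size}
|\varphi(x)-1|\le\int_0^{|x|}ae^{as}\,ds=e^{a|x|}-1,
\qquad|\varphi(x)|\le e^{a|x|}.
\end{equation}

\begin{lemma}\label{key}
Let $\varphi\in\mathscr K$, let $z\in\mathbb C$ with $|z|\le r$, and
put
$$
\psi(x)=e^{zh(x)}E\varphi(F_1(x)).
$$
Then $|\psi(0)-1|\le M-1<1$ and $\psi/\psi(0)\in\mathscr K$.
\end{lemma}

\begin{proof}
By \eqref{size}, $|\psi(0)-1|\le E(e^{aW_1}-1)=M-1$. Hence
$|\psi(0)|\ge2-M$.

On the ball $|x|\le R$, the function $e^{zh(x)}$ is bounded by
$e^{rR}$ and has Lipschitz constant at most $re^{rR}$. On the same
ball, by \eqref{growth}, \eqref{class} and \eqref{size}, the function
$\varphi(F_1(x))$ is bounded by $e^{a(\varrho R+W_1)}$ and has
Lipschitz constant at most $a\varrho\,e^{a(\varrho R+W_1)}$. Apply
the product rule and take expectations. The Lipschitz constant of
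$\psi$ on the ball is at most
$$
(r+a\varrho)M\,e^{(r+a\varrho)R}\le(2-M)\,ae^{aR}
\le|\psi(0)|\,ae^{aR},
$$
where the first inequality is \eqref{r}.
\end{proof}

Now consider $g_n(z,x)=Ee^{zT^x_n}$. Iterating \eqref{growth} and
using $r\le a(1-\varrho)$, we have
$$
r|T^x_n|\le r\sum_{i=0}^{n-1}|X^x_i|\le a(|x|+W_1+\dots+W_{n-1}).
$$
So $Ee^{r|T^x_n|}<\infty$, and $g_n(\cdot,x)$ is analytic in the disc
$|z|<r$. By the Markov property,
$$
g_{n+1}(z,x)=e^{zh(x)}Eg_n(z,F_1(x)),\qquad g_0\equiv1\in\mathscr K.
$$
Lemma \ref{key} shows by induction on $n$ that, for $|z|<r$,
$$
g_n(z,0)\ne0,\qquad\frac{g_n(z,\cdot)}{g_n(z,0)}\in\mathscr K,\qquad
\Big|\frac{g_{n+1}(z,0)}{g_n(z,0)}-1\Big|\le M-1.
$$

The principal logarithm satisfies $|\Log(1+w)|\le-\log(1-|w|)$ for
$|w|<1$. Hence the function
$$
L_n(z)=\sum_{k=0}^{n-1}\Log\frac{g_{k+1}(z,0)}{g_k(z,0)}
$$
is analytic in $|z|<r$ and bounded there by $cn$, where
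$c=-\log(2-M)$. For real $t$ it equals $\log Ee^{tT^0_n}$, so its
Taylor series begins with $zET^0_n+\frac12z^2\Var T^0_n$. By Cauchy's
inequality, the coefficient of $z^j$ has modulus at most $cnr^{-j}$.
For real $t$ with $|t|\le r/2$, the left side of {\bf (2)} is
therefore at most
$$
cn\sum_{j\ge3}\Big(\frac{|t|}r\Big)^j\le\frac{2c}{r^3}\,n|t|^3.
$$
This proves {\bf (2)} and, by Section \ref{scenario}, Theorem
\ref{main}. \qed

\section{The proof of Theorem \ref{linear}}

Choose $\varrho<1$ larger than the spectral radius of $A$. The series
$$
|x|_A=\sum_{k\ge0}\varrho^{-k}|A^kx|
$$
converges and defines a norm with $|Ax|_A\le\varrho|x|_A$. So
$f(x,v)=Ax+v$ satisfies Assumption \ref{contr} in this norm. It
satisfies Assumption \ref{cramer} because $f(0,\xi_1)=\xi_1$ and all
norms on $\mathbb R^d$ are equivalent. Theorem \ref{main} applies.
\qed

\section{Example with multiplicative noise}

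Assumption \ref{cramer} concerns the image of a single point, so the
size of the noise may grow with the state. Let $d=1$ and
$$
X_n=\theta_nX_{n-1}+\eta_n,
$$
where the pairs $\xi_n=(\theta_n,\eta_n)$ are i.i.d. with values in
$[-\varrho,\varrho]\times\mathbb R$, $\varrho<1$, and
$Ee^{\delta|\eta_1|}<\infty$. Theorem \ref{main} gives the MDP for
every centered Lipschitz $H$.

If $\Var\theta_1>0$, this chain lies outside the setting of
\cite{DJL}. For $H(x)=x-\int y\,\mu(dy)$, the Poisson equation used
there has the solution $U=H/(1-E\theta_1)$. The conditional variance
of the martingale increment at the state $x$ is
$$
\frac{\Var(\theta_1x+\eta_1)}{(1-E\theta_1)^2}.
$$
It is unbounded in $x$, whereas the argument of \cite{DJL} relies on
its boundedness.

\begin{thebibliography}{99}

\bibitem{Br} Bryc, W. (1993) A remark on the connection between the
large deviation principle and the central limit theorem.
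{\it Statist. Probab. Lett.} {\bf 18}, 253--256.

\bibitem{DMPU} Dedecker, J., Merlev\`ede, F., Peligrad, M. and Utev,
S. (2007) Moderate deviations for stationary sequences of bounded
random variables. arXiv:0711.3924.

\bibitem{DJL0} Delyon, B., Juditsky, A. and Liptser, R. (2004)
Moderate deviation principle for exponentially ergodic Markov chain.
arXiv:math/0405152.

\bibitem{DJL} Delyon, B., Juditsky, A. and Liptser, R. (2005)
Moderate deviation principle for ergodic Markov chain. Lipschitz
summands. arXiv:math/0503071.

\bibitem{DZ} Dembo, A. and Zeitouni, O. (1998) {\it Large Deviations
Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem{DF} Diaconis, P. and Freedman, D. (1999) Iterated random
functions. {\it SIAM Review} {\bf 41}, 45--76.

\bibitem{Du} Dubois, L. (2009) An explicit Berry--Ess\'een bound for
uniformly expanding maps on the interval. arXiv:0910.5343.

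\bibitem{Ha} Hafouta, Y. (2022) Explicit conditions for the CLT and
related results for non-uniformly partially expanding random
dynamical systems via effective RPF rates. arXiv:2208.00518.

\bibitem{He} Heinrich, L. (1982) A method for the derivation of limit
theorems for sums of $m$-dependent random variables.
{\it Z. Wahrsch. verw. Gebiete} {\bf 60}, 501--515.

\bibitem{HH} Hennion, H. and Herv\'e, L. (2004) Central limit
theorems for iterated random Lipschitz mappings. {\it Ann. Probab.}
{\bf 32}, 1934--1984.

\bibitem{Ji} Jirak, M. (2026) Optimal Cram\'er-type moderate
deviation principles, optimal transport and weak dependence.
arXiv:2612.02925.

\bibitem{Pu} Puhalskii, A. (1994) The method of stochastic
exponentials for large deviations. {\it Stochastic Process. Appl.}
{\bf 54}, 45--70.

\bibitem{Ru} Rugh, H. H. (2010) Cones and gauges in complex spaces:
spectral gaps and complex Perron--Frobenius theory.
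{\it Ann. of Math.} {\bf 171}, 1707--1752.

\bibitem{SS} Saulis, L. and Statulevi\v cius, V. A. (1991)
{\it Limit Theorems for Large Deviations}. Kluwer, Dordrecht.

\bibitem{Wo} Worms, J. (1999) Moderate deviations for stable Markov
chains and regression models. {\it Electron. J. Probab.} {\bf 4},
paper 8, 1--28.

\bibitem{Wu} Wu, L. (1995) Moderate deviations of dependent random
variables related to CLT. {\it Ann. Probab.} {\bf 23}, 420--445.

\end{thebibliography}

\end{document}
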